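\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{hypothesis}{Hypothesis H}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eu}{\operatorname{eu}}
\newcommand{\at}{\operatorname{at}}
\newcommand{\pmm}{\operatorname{pm}}
\newcommand{\fc}{\operatorname{fc}}
\newcommand{\sur}{\operatorname{sur}}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\runin}[1]{\smallskip\noindent\textbf{#1}}

\title{Treewidth and Projected Counting\\ for Nested Fixpoints and Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic programming counts projected answer sets in time at least double exponential in the treewidth~$k$, because its tables range over sets of certificates. We remove the second exponential when the hidden part of an instance is a system of nested fixpoints or a perfect matching problem. Our input is a graph whose edges are switched on by conjunctions of literals over the projection atoms. All counts are exact and may be weighted.

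We count the assignments under which a given player wins a parity game with $d$ priorities in time $(kd)^{O(k)}\poly(n)$. For bounded treewidth this is polynomial even if $d$ is unbounded. It yields inference for ground probabilistic normal programs under the well-founded semantics in time $k^{O(k)}\poly(n)$. We also count the assignments under which the graph, bipartite or not, has a perfect matching in time $k^{O(k)}\poly(n)$. A special case is the probability that a random subgraph has a perfect matching.

Finally, if \#SAT is not subexponential in the pathwidth, then no exponent $O(k)$ above can be lowered to $o(k)$. These lower bounds let several edges depend on the same atom.
\end{abstract}

\section{Introduction}

Many atoms of an answer set program only witness a property of the other atoms. To count solutions, or to compute their probability, one has to project these hidden atoms away. Fichte and Hecher~\cite{FH} studied this problem, called \#\textsc{PAs}, for programs of treewidth~$k$. Their method first runs a table algorithm whose rows are local certificates. A second pass, $\mathbb{PROJ}$, applies inclusion-exclusion to all sets of rows. Thus $m$ rows become $2^{O(m)}$, and the running time is double exponential in~$k$ already for tight programs.

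Their lower bounds show that this cost is to be expected when the hidden part can express arbitrary satisfiability tests. Often the hidden part is more specific. It evaluates recursive definitions, or it assigns objects to partners. Such problems still have many certificates per solution, namely derivation orders, strategies and matchings, so $\mathbb{PROJ}$ pays its full price. We ask what projection really costs for them, and we determine the answer up to a constant factor in the exponent.

We describe the hidden part by a graph whose edges are guarded by literals over the projection atoms. Our results are as follows.
\begin{enumerate}
\item \emph{Nested fixpoints.} Systems of nested inductive and coinductive definitions are parity games. With $d$ priorities, the weighted number of assignments under which a given player wins is computable in time $(kd)^{O(k)}\poly(n)$ (Theorem~\ref{thm:games}). This has the form of the bound of Fearnley and Schewe~\cite{FS} for solving a \emph{single} game. As a consequence, inference for ground normal programs under the well-founded semantics takes time $k^{O(k)}\poly(n)$, without any stratification assumption (Theorem~\ref{thm:wfs}).
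\item \emph{Matchings.} The weighted number of assignments under which a general graph has a perfect matching is computable in time $k^{O(k)}\poly(n)$ (Theorem~\ref{thm:match}). The proof also shows that the communication matrix of perfect matching on $s$ vertices has rank $s^{\Theta(s)}$ (Corollary~\ref{cor:rank}).
\item \emph{Optimality.} Assume that \#SAT is not subexponential in the pathwidth. Then none of the three problems is solvable in time $k^{o(k)}\poly(n)$, and the first is not solvable in time $f(k)\,d^{o(k)}\poly(n)$ for any $f$ (Theorem~\ref{thm:lower}).
\end{enumerate}

The algorithms still use inclusion-exclusion, but over far fewer terms. For games, the certificates on a bag form an open, tropically convex set. Its Euler characteristic tells whether it is empty, and this is a signed sum over $(kd)^{O(k)}$ cells. For matchings we use that every graph has exactly one Gallai--Edmonds partition. This gives a recursion on subsets of the bag, and a second Euler characteristic handles the bipartite condition that occurs in it.

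\runin{Related Work.}
The two-pass method goes back to projected model counting~\cite{FHMW}. Hecher~\cite{H22,H23} proved lower bounds for normal programs by storing information in orderings, and closed the gap that \cite{FH} left for \#\textsc{PAs}. A recent solver for weighted projected counting is described in~\cite{KAR}. Amarilli et al.~\cite{ABMS} compute probabilities for stratified cyclic circuits in time double exponential in the treewidth. Single parity games of bounded treewidth are solved in~\cite{O,FS}, and Bahmani et al.~\cite{Bah} show that exact winning probabilities are \#P-hard for games with random vertex owners. We know of no earlier bound that is single exponential in the treewidth for any of our three problems.

Beniamini and Nisan~\cite{BN} determined the rank $s^{\Theta(s)}$ for \emph{bipartite} matching, and Blikstad et al.~\cite{Bli} gave a nearly optimal protocol for that case. Lemma~\ref{lem:sur} is a variant of the upper bound of~\cite{BN} that allows interior vertices, and Lemma~\ref{lem:gadgets}(c) is essentially their lower bound. Compressing tables by linear algebra is the rank-based approach~\cite{BCKN}, and deriving counting lower bounds from rank follows~\cite{CLN}. Inclusion-exclusion through Euler characteristics is due to Naiman and Wynn~\cite{NW}. We also use the known translation of priorities into weights~\cite{J} and the link between games and tropical convexity~\cite{AGG,DS}. The main new ingredients are the expansions in Lemmas~\ref{lem:gameexp} and~\ref{lem:matchexp}.

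\section{Preliminaries}

\runin{Basics and Combinatorics.}
We write $[\mathcal A]$ for $1$ if statement $\mathcal A$ holds and for $0$ otherwise. The input size is~$n$, and in running times we assume $k\ge2$. We need two standard facts.
\begin{itemize}
\item[(E1)] The semilinear subsets of $\R^s$ have an Euler characteristic $\eu$. It is additive on finite disjoint unions and equals $(-1)^{\dim c}$ on a nonempty relatively open convex polyhedron~$c$. If a coordinate projection maps $U$ onto $U'$ and all nonempty fibres have characteristic~$e$, then $\eu(U)=e\cdot\eu(U')$ \cite[Ch.~4]{vdD}.
\item[(E2)] Let $\mathcal N$ be a finite poset, $Z_0\in\mathcal N$, and $f\colon\mathcal N\to\mathcal N$ order preserving with $Z\le f(Z)\ge Z_0$ for all~$Z$. Then $\mathcal N$ is contractible \cite[Sec.~10]{Bj}. Hence $\sum_{\mathcal C}(-1)^{|\mathcal C|}=0$, where $\mathcal C$ ranges over the chains of $\mathcal N$, including the empty one.
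\end{itemize}

\runin{Guarded Graphs and Projected Counting.}
Let $P$ be a set of projection atoms. A \emph{guarded graph} $G$ is a directed or undirected multigraph on a vertex set~$V$ in which each edge has a \emph{guard}, a possibly empty conjunction of literals over~$P$. For $I\subseteq P$, the graph $G[I]$ has vertex set $V$ and the edges whose guards are true under~$I$. Each literal $\ell$ has a rational weight $w(\ell)$. The \emph{weighted count} of a property~$\Phi$ is
\[
\sum_{I\subseteq P}\;[G[I]\text{ has }\Phi]\;\prod_{a\in I}w(a)\prod_{a\in P\setminus I}w(\neg a).
\]
Unit weights give the projected count, and weights with $w(a)+w(\neg a)=1$ give probabilities.

The \emph{primal graph} of $G$ has vertex set $V\cup P$. For each edge of $G$, its ends and the atoms of its guard form a clique. The \emph{treewidth of $G$} is that of its primal graph. If each edge is guarded by its own atom, this is at most the maximum of $2$ and the treewidth of the underlying graph.

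\begin{example}\label{ex:match}
For undirected $G$, write a program that chooses the atoms of $P$ and one hidden atom $m_e$ per edge. Constraints forbid $m_e$ when the guard of $e$ is false and require exactly one true atom $m_e$ at each vertex. The answer sets projected to $P$ are the sets $I$ such that $G[I]$ has a perfect matching. For a 4-cycle with one guard atom per edge there are $8$ answer sets, but only $7$ projected ones.
\end{example}

\runin{Parity Games.}
A \emph{game} is a digraph with an initial vertex~$q$. Each vertex $v$ belongs to Prover or to Refuter and has a priority $\rho(v)\in\{1,\dots,d\}$. A token starts at $q$, and the owner of the current vertex moves it along an edge. A player who cannot move loses. Prover wins an infinite play if the largest priority seen infinitely often is even. Each player has a positional strategy that wins from all vertices from which that player can win~\cite{EJ}.

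In logical terms, a vertex is an atom defined as the disjunction (Prover) or conjunction (Refuter) of its successors. Odd priorities mark least fixpoints, even priorities mark greatest fixpoints, and larger priorities are further outside. Prover wins if and only if $q$ is true. In a \emph{guarded game}, the edges have guards, while owners and priorities are fixed.

\begin{proposition}[\cite{FS}]\label{prop:fs}
Given a tree decomposition of width $k$ of its underlying graph, a game with $d$ priorities can be solved in time $(kd)^{O(k)}\poly(n)$.
\end{proposition}

\runin{Tree Decompositions (TDs).}
We use nice TDs as in~\cite{FH}, with bags $\chi(t)$, node types \emph{leaf}, \emph{int}, \emph{rem} and \emph{join}, and empty bags at the root and the leaves. One of width $O(k)$ can be found in time $2^{O(k)}\poly(n)$~\cite{Kor}. Let $\at_{\le t}$ be the union of the bags in the subtree rooted at~$t$, and let $\at_{<t}=\at_{\le t}\setminus\chi(t)$. For games we add $q$ to every bag. We write $\kappa=O(k)$ for the largest bag size.

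\section{Dynamic Programming on TDs}

A \emph{fragment} is a graph $F$ with a distinguished vertex set~$S$, its \emph{boundary}. The other vertices are \emph{interior}. If two fragments $F,F'$ have the same boundary and no other common vertex, then $F\oplus F'$ is their union. In games, the owners and priorities on $S$ are the same in both.

\begin{definition}
An \emph{expansion of length $R$} of a function $g$ on pairs of fragments with boundary $S$ is an identity
\[
g(F,F')=\sum_{j=1}^R\varphi_j(F)\,\psi_j(F'),
\]
where $\varphi_j$ has values in $\{0,1\}$ and $\psi_j$ has integer values. The vector $\varphi(F)$ is the \emph{fingerprint} of~$F$.
\end{definition}

Lengths add under sums and differences, and they multiply under products. Our algorithm computes fingerprints but never evaluates~$\psi$.

Fix a nice TD of the primal graph of~$G$. Assign each edge of $G$ to one node whose bag contains its ends and its guard atoms. For a node $t$ and $x\subseteq P\cap\at_{\le t}$, the fragment $F_t(x)$ has vertex set $V\cap\at_{\le t}$ and boundary $V\cap\chi(t)$. Its edges are those assigned within the subtree of $t$ whose guards hold under~$x$. For $y\subseteq P\setminus\at_{<t}$, the fragment $F'_t(y)$ has vertex set $V\setminus\at_{<t}$ and the same boundary. Its edges are those assigned elsewhere whose guards hold under~$y$. Write $x\sim y$ if $x\cap\chi(t)=y\cap\chi(t)$. In that case
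\begin{equation}\label{eq:glue}
G[x\cup y]=F_t(x)\oplus F'_t(y).
\end{equation}

After scaling we may assume that the weights are integers. We work modulo a prime~$\pi$. A row $\langle x,c\rangle$ at node $t$ consists of one assignment $x\subseteq P\cap\at_{\le t}$ and a coefficient $c\in\mathbb F_\pi$. Listing~1 computes the table $\tau_t$ from the tables $\tau_1,\tau_2$ of the children.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}\small
\textbf{Listing 1:} Table algorithm at node $t$.
\begin{enumerate}\setlength\itemsep{0pt}
\item If $t$ is a leaf, let $\tau_t=\{\langle\emptyset,1\rangle\}$.
\item If $t$ introduces or removes a vertex of $V$, let $\tau_t=\tau_1$.
\item If $t$ introduces $a\in P$, let $\tau_t=\{\langle x,c\rangle,\langle x\cup\{a\},c\rangle\mid\langle x,c\rangle\in\tau_1\}$.
\item If $t$ removes $a\in P$, copy $\tau_1$, multiplying $c$ by $w(a)$ if $a\in x$ and by $w(\neg a)$ otherwise.
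\item If $t$ is a join, let $\tau_t=\{\langle x_1\cup x_2,c_1c_2\rangle\mid\langle x_i,c_i\rangle\in\tau_i,\ x_1\cap\chi(t)=x_2\cap\chi(t)\}$.
\item In all cases, group the rows by $x\cap\chi(t)$. In each group, keep rows whose fingerprints $\varphi(F_t(x))$ form a basis of the span of the group over $\mathbb F_\pi$. Choose their new coefficients so that $\sum c\,\varphi(F_t(x))$ is unchanged.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{proposition}\label{prop:dp}
Suppose that, for the boundary of each node, $[F\oplus F'\text{ has }\Phi]$ has an expansion of length at most~$R$. Suppose also that computing $\varphi(F_t(x))$ and testing whether $G[I]$ has $\Phi$ each take time at most~$\theta$. Then the weighted count of $\Phi$ is computable in time $(2^\kappa R)^{O(1)}\cdot\theta\cdot\poly(n)$.
\end{proposition}

\begin{proof}
Write $\Phi(I)=[G[I]\text{ has }\Phi]$. Let $w_t(x)$ be the product of the weights of the literals over $P\cap\at_{<t}$ that are true under~$x$. We claim that for all $y\subseteq P\setminus\at_{<t}$,
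\[
\sum_{\langle x,c\rangle\in\tau_t,\ x\sim y}c\,\Phi(x\cup y)\;\equiv\sum_{x\subseteq P\cap\at_{\le t},\ x\sim y}w_t(x)\,\Phi(x\cup y)\pmod\pi .
\]
This is clear for Lines 1--3. For Line~4, apply the claim at the child to $y$ and to $y\cup\{a\}$, and add the results with weights $w(\neg a)$ and $w(a)$. For Line~5, fix $x_2$ and apply the claim at the first child to $y\cup x_2$. Then exchange the sums, fix $x_1$, and apply it at the second child to $y\cup x_1$. By~\eqref{eq:glue}, the left side is the inner product of $\sum_{x\sim y}c\,\varphi(F_t(x))$ with $\psi(F'_t(y))$. So Line~6 preserves it.

At the root, $y=\emptyset$ and the right side is the weighted count. We obtain it modulo $\pi$ by evaluating the left side. Tables have at most $2^\kappa R$ rows after Line~6 and at most $2^\kappa R^2+2^{\kappa+1}R$ rows before it. The count has $\poly(n)$ bits, so the Chinese remainder theorem recovers it from the first $\poly(n)$ primes.
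\end{proof}

\section{Dynamic Programming for Nested Fixpoints}

Let $F,F'$ be game fragments with boundary $S\ni q$, and let $s=|S|$. We may assume that $d$ is odd.

An \emph{excursion} in $F$ from $u\in S$ is a play in $F$ that starts at $u$ and is stopped when it first returns to~$S$. If it returns at $v$, its \emph{outcome} is $(v,p)$, where $p$ is the largest priority of the vertices before the last one. For a set $O$ of outcomes, $F$ \emph{secures $O$ at $u$} if Prover has a strategy under which every excursion from $u$ either has an outcome in~$O$, or does not return and is won by her. In particular, if $u$ has no outgoing edge in $F$, then $F$ secures $O$ at $u$ exactly when $u$ belongs to Refuter.

Our certificates are vectors $z\in\R^S$. They take the place of the orderings in~\cite{FH}. Put
\[
\omega(p)=(-1)^{p+1}(s+1)^p,\qquad O_u(z)=\{(v,p)\in S\times\{1,\dots,d\}\mid z_u>z_v+\omega(p)\}.
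\]
Call $u\in S$ \emph{good} for $z$ if one of the following holds:
\begin{enumerate}\setlength\itemsep{0pt}
\item[(i)] $u$ belongs to Prover, and $F$ or $F'$ secures $O_u(z)$ at $u$;
\item[(ii)] $u$ belongs to Refuter, and both $F$ and $F'$ secure $O_u(z)$ at $u$;
\item[(iii)] $(q,d)\in O_u(z)$.
\end{enumerate}
Case (iii) serves for vertices from which Prover need not win. Let $U$ be the set of all $z$ for which every $u\in S$ is good.

\begin{lemma}\label{lem:nonempty}
Prover wins $F\oplus F'$ from $q$ if and only if $U\ne\emptyset$.
\end{lemma}

\begin{proof}
Consider a digraph on $S$ whose arcs have labels $p$ and weights $\omega(p)$. A simple cycle has at most $s$ arcs, and $(s+1)^p>(s-1)(s+1)^{p-1}$. So its weight is negative if its largest label is even, and positive otherwise.

Let $z\in U$. Let $\Gamma$ have an arc from $u$ to $v$ with label $p$ for every $(v,p)\in O_u(z)$. Adding the defining inequalities shows that all cycles of $\Gamma$ have negative weight. Every arc of a closed walk lies on a simple cycle formed by arcs of that walk. Hence the largest label on every closed walk is even. Since $d$ is odd, no vertex that satisfies (iii) is reachable from $q$ in~$\Gamma$.

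At each visit to $u\in S$, Prover follows a securing strategy. If $u$ belongs to Refuter, she uses the one for the fragment whose edge he chooses. The visits to $S$ trace a walk in $\Gamma$ from $q$, so (i) or (ii) always applies. If there are finitely many visits, she wins by the definition of securing. Otherwise, the largest priority seen infinitely often is the largest label on some closed walk in~$\Gamma$. So it is even, and she wins.

Conversely, let Prover win from $q$, and fix a positional strategy that wins on her winning region~$W$. Let $\Gamma'$ be the digraph on $W\cap S$ whose arcs are the outcomes of the excursions, in either fragment, that follow this strategy. Every cycle of $\Gamma'$ can be repeated forever in a play that she wins. So its largest label is even, and each simple cycle has weight at most $-1$.

Increase all arc weights by $1/(s+1)$, which keeps all cycles negative. For $u\in W\cap S$, let $z_u$ be the largest weight of a possibly empty walk from~$u$. Then $z_u>z_v+\omega(p)$ for every arc, so $u$ satisfies (i) or (ii). For $u\in S\setminus W$, put $z_u=z_q+\omega(d)+1$, so that (iii) holds. Thus $z\in U$.
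\end{proof}

The hyperplanes $z_u-z_v=\omega(p)$ with $u\neq v$ partition $\R^S$ into relatively open polyhedra, the \emph{faces}. All sets $O_u(z)$ are constant on a face $c$, and we write $O_u(c)$ for them. So $U$ is a union of faces.

\begin{lemma}\label{lem:euler}
$\displaystyle[U\ne\emptyset]=\sum_{\text{faces }c\,\subseteq\, U}(-1)^{s-\dim c}$.
\end{lemma}

\begin{proof}
A good vertex $u$ stays good when $O_u(z)$ grows. Three properties follow.
\begin{itemize}\setlength\itemsep{0pt}
\item $U$ is open, because the finitely many inequalities are strict.
\item $U$ is closed under adding the same real number to all coordinates.
\item $U$ is closed under the coordinatewise minimum. Indeed, if $z_u\le z'_u$, then $O_u(\min(z,z'))\supseteq O_u(z)$.
\end{itemize}
We show by induction on $s$ that a nonempty semilinear set $U\subseteq\R^s$ with these properties has $\eu(U)=(-1)^s$. By (E1), this proves the lemma.

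For $s=1$ we have $U=\R$. For $s>1$, project away a coordinate $u$. The image has the same three properties. Let $z,z'\in U$ differ only in coordinate $u$, and let $0\le\delta\le z'_u-z_u$. Then $\min(z+\delta,z')$ lies in $U$, agrees with $z$ outside $u$, and has $u$-coordinate $z_u+\delta$. So every nonempty fibre is an open interval and has characteristic~$-1$. Now apply (E1).
\end{proof}

\begin{example}
Let $S=\{q,u\}$ and $d=1$, let both vertices belong to Refuter, and let there be no interior vertices. The two lines $z_q-z_u=\pm3$ cut the plane into three regions. Without edges, $U=\R^2$ and the sum is $3-2=1$. If $F$ has the edge $(q,u)$, then $U$ is the region $z_q-z_u>3$ and the sum is again~$1$. If also $F'$ has the edge $(u,q)$, then $U$ is empty.
\end{example}

\begin{lemma}\label{lem:gameexp}
The function $[\text{Prover wins }F\oplus F'\text{ from }q]$ has an expansion of length at most $2^s(2s^2d+1)^s$. Given a TD of $F$ with bags of size at most $\kappa$, where $\kappa\geq\max(s,2)$, its fingerprint is computable in time $(\kappa d)^{O(\kappa)}\poly(|F|)$.
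\end{lemma}

\begin{proof}
Index the terms by a face $c$ and a set $T\subseteq S$. Let $\varphi_{c,T}(F)=1$ if $T$ is the set of all $u$ at which $F$ secures $O_u(c)$. Given this set, whether $c\subseteq U$ depends only on $F'$. Let $\psi_{c,T}(F')$ be $(-1)^{s-\dim c}$ if it does hold, and $0$ otherwise. Lemmas~\ref{lem:nonempty} and~\ref{lem:euler} give the identity.

An arrangement of $N\le s^2d$ hyperplanes in $\R^s$ has at most $(2N+1)^s$ faces. We list them by inserting the hyperplanes one at a time and testing the new sign patterns by linear programming. All coefficients have $O(d\log(s+1))$ bits.

It remains to decide whether $F$ secures $O$ at $u$. For $p=d,\dots,1$ we solve a game $F_p$, which describes an excursion whose largest priority so far is~$p$. It is $F$ with some vertices made terminal. A vertex $v\in S$ is terminal, and Prover wins there if $(v,p)\in O$. An interior vertex $v$ with $\rho(v)>p$ is terminal, and she wins there if she wins $F_{\rho(v)}$ from~$v$. Terminals and dead ends are replaced by loops of priority $1$ or $2$, and Proposition~\ref{prop:fs} solves each~$F_p$. If $u$ belongs to Prover, then $F$ secures $O$ at $u$ exactly if she wins $F_{\rho(u)}$ from some successor of $u$ in~$F$. If $u$ belongs to Refuter, she must win it from all of them.
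\end{proof}

Propositions~\ref{prop:fs} and~\ref{prop:dp} and Lemma~\ref{lem:gameexp} prove our first main result.

\begin{theorem}\label{thm:games}
For a guarded game of treewidth $k$ with priorities in $\{1,\dots,d\}$, the weighted count of the assignments under which Prover wins is computable in time $(kd)^{O(k)}\poly(n)$.
\end{theorem}

This also covers independent random owners as in~\cite{Bah}. Move the outgoing edges of a vertex to two copies of it, one for each player, and lead to these copies by edges with guards $a$ and~$\neg a$. The treewidth remains $O(k)$.

\runin{Programs under the Well-Founded Semantics.}
Let $\Pi$ be a ground normal program in which each rule has one head atom, and no head atom lies in~$P$. As in~\cite{FH}, a rule $r$ has positive body $B^+_r$ and negative body $B^-_r$, and two atoms are adjacent in the primal graph if they occur in a common rule. For $I\subseteq P$, obtain $\Pi_I$ by dropping the rules with a false literal over $P$ and deleting these literals from the other rules.

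The \emph{well-founded model} of $\Pi_I$ consists of a set $T$ of true atoms and a set $N$ of false atoms~\cite{VRS}. They are built in stages. Each stage adds to $T$ the heads of the rules whose bodies are already true. It adds to $N$ the greatest \emph{unfounded set}. A set is unfounded if each rule with head in it has a body literal that is already false or a positive body atom in the set. At the end, the atoms outside $N$ form the least model of the reduct of $\Pi_I$ under~$T$~\cite{VG}.

\begin{theorem}\label{thm:wfs}
Let $\Pi$ be as above, with primal treewidth $k$, and let $q\notin P$ be an atom. The weighted count of the sets $I\subseteq P$ such that $q$ is true in the well-founded model of $\Pi_I$ is computable in time $k^{O(k)}\poly(n)$.
\end{theorem}

\begin{proof}
We use a version of the game semantics of~\cite{GRW}. Each atom $a\notin P$ gives a Prover vertex $a^+$ and a Refuter vertex $a^-$. Each rule $r$ gives a Refuter vertex $r^+$ and a Prover vertex $r^-$. If $a$ is the head of $r$, we add the edges $(a^+,r^+)$ and $(a^-,r^-)$, guarded by the literals of $r$ over~$P$. For $b\in B_r^+\setminus P$ we add $(r^+,b^+)$ and $(r^-,b^-)$. For $b\in B_r^-\setminus P$ we add $(r^+,b^-)$ and $(r^-,b^+)$. The vertices $a^+$ of atoms have priority $3$, and all others have priority~$2$. Doubling the atoms in each bag and attaching one bag per rule gives a TD of width at most $2k+3$. By Theorem~\ref{thm:games}, it suffices to show that under $I$, Prover wins from $q^+$ exactly if $q\in T$.

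Let $q\in T$. Prover keeps the play at vertices $a^+$ with $a\in T$ and $a^-$ with $a\in N$. At $a^+$ she picks the rule that put $a$ into~$T$. At $r^-$ she picks a literal that witnesses unfoundedness at the stage where the head entered~$N$. The stage of the current atom never increases, and it decreases after each vertex $a^+$. So priority $3$ occurs finitely often, and she is never stuck.

Let $q\notin T$. Refuter keeps the play at vertices $a^+$ with $a\notin T$ and $a^-$ with $a\notin N$. At $r^+$ he picks a body literal that is not true. At $a^-$ he picks the rule that first derives $a$ from the reduct under~$T$. Its negative body avoids $T$, and its positive body is derived earlier. So he is never stuck, and every infinite play sees priority $3$ infinitely often.
\end{proof}

\section{Dynamic Programming for Matchings}

A graph is \emph{factor-critical} if deleting any one vertex leaves a graph with a perfect matching. Such a graph is connected and has odd order. For fragments with boundary $S$, let $\pmm(F,F')$ indicate that $F\oplus F'$ has a perfect matching, and let $\fc(F,F')$ indicate that it is factor-critical. We expand both functions in one recursion.

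\begin{definition}
A \emph{GE-partition} $(A,C,\K)$ of a graph $G$ partitions its vertices into a set $A$, a set $C$, and a family $\K$ of nonempty sets, such that
\begin{enumerate}\setlength\itemsep{0pt}
\item[(G1)] no edge joins two different sets among $C$ and the members of $\K$;
\item[(G2)] $C$ induces a graph with a perfect matching, and each member of $\K$ induces a factor-critical graph;
\item[(G3)] every nonempty $X\subseteq A$ has neighbours in more than $|X|$ members of $\K$.
\end{enumerate}
\end{definition}

By the Gallai--Edmonds theorem, every graph has a GE-partition, and it can be found in polynomial time~\cite[Ch.~3 and~9]{LP}. It is unique, for the following reason. By (G3) and Hall's theorem, $A$ can be matched into distinct members of $\K$ while avoiding any prescribed member. With (G2), this gives a matching that misses exactly $|\K|-|A|$ vertices, among them any prescribed vertex of $\bigcup\K$. By (G1), every matching misses at least that many vertices of $\bigcup\K$. So $\bigcup\K$ is the set of vertices missed by some maximum matching. Its components are the members of $\K$, and its outside neighbours form~$A$.

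\runin{The Surplus Condition.}
We treat (G3) first. Let $H,H'$ be bipartite fragments with sides $A$ and $\K$ and a common boundary $B$ of size~$b$. Let $\sur(H,H')$ indicate that every nonempty $X\subseteq A$ has more than $|X|$ neighbours in $H\oplus H'$.

\begin{lemma}\label{lem:sur}
The function $\sur$ has an expansion of length at most $(3b+1)^{2b}$ in which each entry of the fingerprint is computable in polynomial time.
\end{lemma}

\begin{proof}
Call a vertex set $Y$ \emph{closed} if it contains all neighbours of $Y\cap A$, and put $h(Y)=|Y\cap\K|-|Y\cap A|$. Unions and intersections of closed sets are closed, and $h$ is modular. We have $\sur(H,H')=1$ exactly if $h(Y)>0$ for all nonempty closed $Y$ in $H\oplus H'$.

Call a fragment \emph{safe} if every nonempty set $X$ of its interior $A$-vertices has more than $|X|$ neighbours. This is necessary for $\sur=1$, and it can be tested by bipartite matching. Assume that both fragments are safe. Then $h(Y)>0$ for every nonempty closed $Y$ that avoids~$B$.

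For $Z\subseteq B$, let $h_H(Z)$ be the minimum of $h(Y\setminus B)$ over the sets $Y$ that are closed in $H$ and satisfy $Y\cap B=Z$. It is $\infty$ if there is no such set, and it can be computed by a minimum cut. Then
\[
h^*(Z)=h(Z)+h_H(Z)+h_{H'}(Z)
\]
is the minimum of $h(Y)$ over the closed sets of $H\oplus H'$ with $Y\cap B=Z$. Hence $h^*$ is submodular and $h^*(\emptyset)=0$. Moreover, $\sur=1$ exactly if the family $\mathcal N=\{Z\ne\emptyset\mid h^*(Z)\le0\}$ is empty.

If $\mathcal N\ne\emptyset$, some $Z_0\in\mathcal N$ minimizes $h^*$ over all subsets of~$B$. For $Z\in\mathcal N$,
\[
h^*(Z\cup Z_0)\le h^*(Z)+h^*(Z_0)-h^*(Z\cap Z_0)\le h^*(Z).
\]
So (E2) applies to the map $Z\mapsto Z\cup Z_0$. Summing over all chains $\mathcal C$ of nonempty subsets of $B$, including the empty chain, we obtain
\[
\sur(H,H')=[H\text{ safe}]\,[H'\text{ safe}]\sum_{\mathcal C}(-1)^{|\mathcal C|}\prod_{Z\in\mathcal C}[h^*(Z)\le0].
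\]
Safety gives $h_H,h_{H'}\ge-b$, because the interior $A$-vertices of a closed set have at least as many neighbours in it, and at most $b$ of these lie in~$B$. Also $h(Z)\ge-b$. Therefore
\[
[h^*(Z)\le0]=\sum_{i=-b}^{2b}[h_H(Z)=i]\;[h(Z)+i+h_{H'}(Z)\le0].
\]
There are at most $(b+1)^b$ chains, each with at most $b$ members. So the length is at most $(b+1)^b(3b+1)^b$.
\end{proof}

\runin{Trivial Traces.}
Let $S\ne\emptyset$, and let $(A,C,\K)$ be the GE-partition of $G=F\oplus F'$. Its \emph{trace} on $S$ consists of the set $A_S=A\cap S$ and of the \emph{blocks}. The blocks are the $C$-block $C\cap S$, which may be empty, and the $K$-blocks, which are the nonempty sets $K\cap S$ with $K\in\K$. The trace is \emph{trivial} if $S$ is a block, and \emph{proper} otherwise.

A fragment is \emph{viable} if it has a matching that covers its interior. It is \emph{robust} if it is viable and stays viable after deleting any one interior vertex. Both properties can be tested in polynomial time by weighted matching.

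\begin{lemma}\label{lem:trivial}
\textup{(a)} $G$ has a perfect matching if and only if it has even order, $F$ and $F'$ are viable, and the trace is trivial.
\textup{(b)} $G$ is factor-critical if and only if it has odd order, $F$ and $F'$ are robust, and the trace is trivial.
\end{lemma}

\begin{proof}
If $G$ has a perfect matching, its GE-partition is $(\emptyset,V(G),\emptyset)$. If it is factor-critical, the partition is $(\emptyset,\emptyset,\{V(G)\})$. Viability and robustness follow by restricting perfect matchings of $G$ or of $G-v$ to a fragment.

Conversely, let both fragments be viable and let the trace be trivial. Then $A\cap S=\emptyset$. A member of $\K$ that avoids $S$ is connected, so it lies in the interior of one fragment. Let $\K_F$ be the set of such members in $F$, and let $A_F=A\cap V(F)$. These members are odd, and their outside neighbours lie in~$A_F$. So viability gives $|\K_F|\le|A_F|$, and likewise for~$F'$.

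If $S\subseteq C$, then $|\K|\le|A|$. By (G3), $A$ and $\K$ are empty. So $G$ has a perfect matching and even order.

Otherwise $S\subseteq K$ for some $K\in\K$, and $|\K|\le|A|+1$. By (G3) we have equality, so $|\K_F|=|A_F|$ and $|\K_{F'}|=|A_{F'}|$. The order of $G$ has the parity of $|A|+|\K|$, which is odd. This proves (a), and shows that (b) falls under the present case.

Assume now that both fragments are robust. Deleting a vertex of $A_F$ would destroy the viability of~$F$. So $A_F=\emptyset$, and likewise $A_{F'}=\emptyset$. Thus $\K=\{K\}$. The set $C\cap V(F)$ is then an even union of components of $G$ inside the interior of~$F$. Deleting one of its vertices would again destroy viability. The same holds for $F'$, so $C=\emptyset$ and $G$ is factor-critical.
\end{proof}

\runin{Proper Traces.}
Each block $T$ belongs to one \emph{part}, namely $C$ or a member of~$\K$. Let $e_T$ be the parity of the number of interior vertices of $F'$ in this part, and let $e'_T$ be the same for~$F$. The number $|T|+e_T+e'_T$ is even for the $C$-block and odd for a $K$-block, so $e_T$ determines $e'_T$. An empty $C$-block has $e_T=e'_T=0$. An \emph{extended trace} is a trace with parities that obey these conditions.

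The key point is that $F$ and the extended trace determine how the GE-partition meets~$F$, without any further knowledge of~$F'$. For an extended trace $\tau$, obtain $F^\tau$ from $F$ as follows. Delete $A_S$. Make each block $T$ a clique, and if $e_T=1$, add a new vertex adjacent to all of~$T$. Let $(A^\circ,C^\circ,\K^\circ)$ be the GE-partition of~$F^\tau$.

Say that $F$ \emph{fits} $\tau$ if the $C$-block lies in $C^\circ$, the $K$-blocks lie in distinct members of $\K^\circ$, and each new vertex lies in the part of its block. In that case we define two kinds of fragments.
\begin{itemize}\setlength\itemsep{0pt}
\item For a block $T$, the fragment $F_T$ is the subgraph of $F$ induced by the part of $T$ without the new vertex. Its boundary is~$T$.
\item The bipartite fragment $H_F$ has sides $A_S\cup A^\circ$ and $\K^\circ$. It joins $a$ to $K$ if $F$ has an edge from $a$ into~$K$. Its boundary consists of $A_S$ and the members that contain a block, each named by its block.
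\end{itemize}
Make the same definitions for $F'$, using the parities $e'_T$.

\begin{lemma}\label{lem:proper}
Let $\tau$ be an extended trace with $C$-block $T_0$ and $K$-blocks $T_1,\dots,T_j$. Then $F\oplus F'$ has extended trace $\tau$ if and only if both fragments fit $\tau$ and
\[
\sur(H_F,H_{F'})\cdot\pmm(F_{T_0},F'_{T_0})\cdot\prod_{i=1}^j\fc(F_{T_i},F'_{T_i})=1.
\]
\end{lemma}

\begin{proof}
Suppose that the GE-partition $(A,C,\K)$ of $G=F\oplus F'$ has extended trace~$\tau$. Restrict it to $V(F)\setminus A_S$, and put each new vertex into the part of its block. We claim that this is the GE-partition of~$F^\tau$.

Condition (G1) is inherited, because the added edges lie inside parts. Condition (G3) is inherited, because all edges at an interior vertex of $F$ belong to~$F$. Members of $\K$ in the interior of $F$ are unchanged. It remains to check (G2) for the part of a block~$T$.

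Take a perfect matching of $C$, or of $K-v$ with $v\in K\cap V(F)$, as appropriate. Its edges at interior vertices of $F'$ cover a subset $T'\subseteq T$ with $|T'|\equiv e_T\pmod2$. Remove these edges. The set $T'$, together with the new vertex if there is one, is an even clique of $F^\tau$, so we can match it. All other edges of the matching are present in~$F^\tau$. Finally, suppose that the vertex to be deleted is the new vertex of a $K$-block. Then $e_T=1$, so $K$ contains an interior vertex $v'$ of~$F'$. Start from a perfect matching of $K-v'$. Now $|T'|$ is even, and the same replacement works. This proves the claim.

The claim also holds for $F'$. So both fragments fit, and the three kinds of factors are $1$ by (G3) and (G2) for~$G$.

Conversely, suppose that both fragments fit and the product is~$1$. Unite the two partitions along the blocks, drop the new vertices, and add $A_S$ to the first set. Condition (G1) holds, because every edge of $G$ that avoids $A_S$ occurs in one of the two modified graphs. Members that contain no block are factor-critical, because they induce the same graph in $G$ as in the modified graph. The product gives the rest of (G2), and (G3). So this is the GE-partition of $G$, and its trace is that of~$\tau$. In $F^\tau$, the part $C^\circ$ is even and the members of $\K^\circ$ are odd. This forces the interior of $F$ to have parity $e'_T$ in the part of~$T$. The same argument applies to $F'$.
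\end{proof}

\begin{lemma}\label{lem:matchexp}
Let $1\le|S|\le\kappa$ and $\kappa\ge2$. Then $\pmm$ and $\fc$ have expansions of length $\kappa^{O(\kappa)}$ whose fingerprints are computable in time $\kappa^{O(\kappa)}\poly(|F|)$.
\end{lemma}

\begin{proof}
For an empty boundary, $\pmm$ has an expansion of length~$1$. Otherwise, Lemma~\ref{lem:trivial} gives
\[
\pmm(F,F')=[\text{even order}]\,[F\text{ viable}]\,[F'\text{ viable}]\Bigl(1-\sum_{\tau\text{ proper}}[\text{the extended trace is }\tau]\Bigr),
\]
and the same formula for $\fc$ with ``odd'' and ``robust''. The first factor has an expansion of length~$2$. We expand each summand by Lemmas~\ref{lem:proper} and~\ref{lem:sur} and by recursion on the blocks, which are proper subsets of~$S$. This yields an expansion, since $H_F$ and the $F_T$ depend only on $F$ and $\tau$, and likewise for~$F'$.

Let $R(s)$ be the larger of the two lengths for $|S|=s$. Put $\mu=5(3\kappa+1)^2$ and $\lambda=6\mu^2\kappa^2$. We prove $R(s)\le s!\,\lambda^{2s-1}$ by induction. For $s=1$, the only proper trace has $A_S=S$, so $R(1)\le2(1+16)\le\lambda$.

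For $s\ge2$, a proper extended trace splits $S$ into $m\ge2$ pieces, namely the singletons of $A_S$ and the nonempty blocks. Each piece has one of five labels: $A$, or $C$ or $K$ with a parity. The boundary of $H_F$ has at most $m$ vertices. So a partition into pieces of sizes $s_1,\dots,s_m$ contributes, over all labellings, at most
\[
\mu^m\prod_{i}s_i!\,\lambda^{2s_i-1}=\mu^m\lambda^{2s-m}\prod_i s_i!
\]
terms. There are at most $s^m$ sequences of sizes, and $s!/\prod_is_i!$ ordered partitions for each. Since $s\mu/\lambda\le1/2$,
\[
R(s)\le2+2\,s!\,\lambda^{2s}\sum_{m\ge2}\Bigl(\frac{s\mu}{\lambda}\Bigr)^m\le2+4\,s!\,\lambda^{2s-2}(\kappa\mu)^2\le s!\,\lambda^{2s-1}.
\]
As $\lambda=\kappa^{O(1)}$, the length is $\kappa^{O(\kappa)}$.

The recursion lists the terms. The blocks used by one term form a laminar family on $S$, so there are $O(\kappa)$ of them. Each requires computing one GE-partition and some polynomial-time tests on graphs of size polynomial in $|F|$.
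\end{proof}

Proposition~\ref{prop:dp} now gives our second main result.

\begin{theorem}\label{thm:match}
For an undirected guarded graph $G$ of treewidth $k$, the weighted count of the sets $I$ such that $G[I]$ has a perfect matching is computable in time $k^{O(k)}\poly(n)$. In particular, this time suffices to compute the probability that a graph of treewidth $k$ has a perfect matching when its edges are present independently with given rational probabilities.
\end{theorem}

\section{Lower Bounds}

The lower bounds of~\cite{FH} rest on the exponential time hypothesis, for which refutations have recently been announced; see~\cite{Gas}. We use a weaker assumption, a counting version of the hypothesis on primal pathwidth studied in~\cite{pw}.

\begin{hypothesis}
There is a $\delta>0$ such that no algorithm counts the models of a CNF formula $\phi$, given a path decomposition of width $W$ of its primal graph, in time $2^{\delta W}\poly(\|\phi\|)$.
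\end{hypothesis}

If H fails, then formulas with $N$ variables and clauses of arbitrary length can be solved in time $2^{\delta N}\poly(\|\phi\|)$ for every $\delta>0$. The algorithms for bounded clause length do not give this; see the discussion in~\cite{Kun}.

A \emph{gadget} consists of two lists of fragments with a common boundary of size~$s$. Its \emph{matrix} has a row for each $F$ in the first list and a column for each $F'$ in the second. In a \emph{matching gadget} there are no interior vertices, and the entry is $\pmm(F,F')$. In a \emph{game gadget} all vertices belong to Refuter, and each fragment has at most two interior vertices. Its entry is $1$ if $F\oplus F'$ has no cycle whose largest priority is odd, and $0$ otherwise.

\begin{lemma}\label{lem:gadgets}
There are the following gadgets, each constructible in time polynomial in its size.
\begin{enumerate}\setlength\itemsep{0pt}
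\item[(a)] A game gadget with boundary size $s$, only priority $1$, size $2^{O(s^2)}$, and rank $s!$.
\item[(b)] A game gadget with boundary size $4$, priorities up to $2D$, size $\poly(D)$, and rank $D$.
\item[(c)] A bipartite matching gadget with boundary size $2s$, size $2^{O(s^2)}$, and rank at least $s!$.
\end{enumerate}
The rank bounds hold over every field.
\end{lemma}

\begin{proof}
(a) Both lists consist of the directed Hamiltonian paths on the boundary. The union of two such paths is acyclic exactly if they are equal.

(b) The boundary vertices $u,v,u',v'$ have priority~$1$. For $1\le i\le D$, the $i$-th fragment of the first list has a path from $u$ to $v$ through a vertex of priority $2i$, and a path from $u'$ to $v'$ through a vertex of priority $2i-1$. The $j$-th fragment of the second list has paths back from $v$ to $u$ and from $v'$ to $u'$, through vertices of priority $2j-1$ and $2j$, respectively. The first cycle is even exactly if $i\ge j$, and the second exactly if $j\ge i$. So the matrix is the identity.

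(c) Both lists consist of all bipartite graphs with sides $u_1,\dots,u_s$ and $v_1,\dots,v_s$. By Hall's theorem, such a graph $G$ has no perfect matching exactly if it avoids a complete bipartite graph $X\times Y$ with $|X|+|Y|=s+1$. Inclusion-exclusion over the pairs $(X,Y)$ writes $[G\text{ has a perfect matching}]$ as $\sum_Hc_H[G\subseteq H]$. Hence the matrix is $Z\operatorname{diag}(c)Z^{\mathsf T}$, where $Z_{G,H}=[G\subseteq H]$ is unitriangular. Its rank is the number of nonzero coefficients~$c_H$.

Let $H=\{u_iv_j\mid i>j\}$. It avoids exactly the $s$ pairs $X=\{u_1,\dots,u_i\}$, $Y=\{v_i,\dots,v_s\}$. Only the $i$-th of them covers the non-edge $u_iv_i$. So exactly one family of pairs produces $H$, and $c_H=\pm1$. Permuting the $u_i$ gives $s!$ different graphs of this kind.
\end{proof}

\begin{corollary}\label{cor:rank}
For even $s$, index a matrix by pairs of graphs on the same $s$ vertices, with entry $1$ if their union has a perfect matching and $0$ otherwise. Its rank is $s^{\Theta(s)}$ over every field.
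\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:matchexp}, without interior vertices, with Lemma~\ref{lem:gadgets}(c).
\end{proof}

\begin{lemma}\label{lem:reduction}
Let a gadget have boundary size $s$ and rank at least $2^b$ over every field, where $b\ge1$. Counting the models of $\phi$, given a path decomposition of width $W$, reduces to unweighted counting for guarded graphs of the gadget's kind and of pathwidth $O(s(W/b+1))$. The reduction makes polynomially many calls and takes time polynomial in $\|\phi\|$ and the size of the gadget. For games it uses only the gadget's priorities and priority~$1$.
\end{lemma}

\begin{proof}
Split long clauses using auxiliary variables that are defined as partial disjunctions. This preserves the number of models and raises $W$ by at most~$2$. So we may assume that clauses have at most three literals.

Give each variable one of $W+1$ slots, so that variables in a common bag have distinct slots. Group the slots into $r=\lceil(W+1)/b\rceil$ registers of $b$ bits, all initially zero. The decomposition yields a sequence of steps. A step introduces a variable by writing any bit into its slot, forgets a variable by resetting its slot, or tests a clause. Each step touches at most three registers and is a relation between their old and new contents. If a step is the first to touch a register, we restrict the old content to zero. A \emph{link} connects each step that touches a register to the next step that touches it. The models of $\phi$ correspond bijectively to the choices of one tuple per step such that, on each link, the earlier new content equals the later old content.

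Fix a prime~$\pi$. By Gaussian elimination, find a submatrix $M$ of the gadget's matrix of order $2^b$ that is invertible over $\mathbb F_\pi$. Index its rows and its columns by $\{0,1\}^b$. An \emph{option} for a step consists of a tuple of its relation and a column index $\gamma$ for each incoming link. Its multiplicity is the product of the entries $M^{-1}_{\gamma,\beta}$ over the incoming links, where $\beta$ is the old content of the link's register. We take this product in $\{0,\dots,\pi-1\}$.

List the options of a step with their multiplicities as $o_1,\dots,o_m$, so that $m\le2^{9b}\pi$. Take fresh projection atoms $a_0,\dots,a_m$ with the clauses $a_0$, $\neg a_m$ and $a_j\to a_{j-1}$. Their models correspond bijectively to the indices $j$, and model $j$ is the only one that satisfies $a_{j-1}\wedge\neg a_j$.

Each link gets its own copy of the boundary. On each outgoing link, option $o_j$ places the row fragment indexed by the new content. On each incoming link, it places the column fragment indexed by its~$\gamma$. All these edges have the guard $a_{j-1}\wedge\neg a_j$, and interior vertices are fresh.

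For matchings, we enforce each clause by two new vertices with one edge for each literal, guarded by that literal. For games, we add an initial Refuter vertex $q$ with unguarded edges to all other Refuter vertices. We also add a Prover vertex $\bot$ without successors, and for each clause an edge $(q,\bot)$ guarded by the negation of the clause. Both new vertices have priority~$1$.

In both cases an assignment is counted exactly if it selects one option per step and every link has matrix entry~$1$. Fix the tuples and sum over the column indices with their multiplicities. Modulo $\pi$, a link with earlier content $\alpha$ and later content $\beta$ contributes
\[
\sum_\gamma M_{\alpha,\gamma}M^{-1}_{\gamma,\beta}=[\alpha=\beta].
\]
So the count is congruent to the number of models of $\phi$. The first $\|\phi\|+1$ primes determine that number.

For the path decomposition, go through the steps and their options in order. A bag contains the boundaries of at most $r+3$ links, the atoms $a_{j-1}$ and $a_j$, and a constant number of further vertices.
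\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
Assume Hypothesis~H. Then none of the counting problems in Theorems~\ref{thm:games}, \ref{thm:wfs} and~\ref{thm:match}, with arbitrary guards, can be solved in time $k^{o(k)}\poly(n)$. This holds already for unit weights, and for games with $d=1$. Moreover, the problem for games cannot be solved in time $f(k)\,d^{o(k)}\poly(n)$ for any function~$f$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:reduction} to gadget (a) or (c) with $s=\lfloor W^{1/3}\rfloor$ and $b=\lfloor\log_2 s!\rfloor$. The gadget has size $2^{o(W)}$, and the resulting pathwidth is $k=O(W/\log W)$. An algorithm with time $k^{o(k)}\poly(n)$ would count the models in time $2^{o(W)}\poly(\|\phi\|)$.

For the well-founded semantics, translate the game obtained from gadget~(a). Let a Refuter vertex $v$ have outgoing edges $e_1,\dots,e_m$, ordered along the path decomposition. Take a fact $v_0$ and the rule $v\leftarrow v_m$. For each $e_j=(v,u)$, take the rule $v_j\leftarrow v_{j-1},u$, and a rule $v_j\leftarrow v_{j-1},\bar\ell$ for the complement $\bar\ell$ of each literal in its guard. The atom $\bot$ has no rule. Only projection atoms are negated, so the well-founded model is the least model. All priorities are $1$, so this model contains exactly those vertices from which Prover wins. The pathwidth grows by a constant factor.

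For the last claim, fix a constant $r$ and use gadget (b) with $b=\lceil(W+1)/r\rceil$ and $D=2^b$. Then $k=O(r)$, the number of priorities is $2^{O(W/r+1)}$, and the instances have size $2^{O(W/r)}\poly(\|\phi\|)$. The constants in these exponents do not depend on~$r$. The assumed algorithm would count the models in time $O_r(2^{(o(r)+O(1))W/r})\cdot\poly(\|\phi\|)$. For large $r$ this contradicts~H.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
Hidden part & Upper bound & Excluded under Hypothesis H\\\hline
Arbitrary normal program~\cite{FH} & $2^{2^{O(k\log k)}}$ & not considered here\\
Parity game, $d$ priorities & $(kd)^{O(k)}$ & $k^{o(k)}$ and $f(k)\,d^{o(k)}$\\
Well-founded model & $k^{O(k)}$ & $k^{o(k)}$\\
Perfect matching & $k^{O(k)}$ & $k^{o(k)}$
\end{tabular}
\caption{Cost of projected counting at treewidth $k$, without polynomial factors. The last three rows are proved in this paper.}
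\label{tab:summary}
\end{table}

\section{Conclusions}

For hidden parts that are nested fixpoints or perfect matching problems, exact projected counting is single exponential in the treewidth. Under Hypothesis~H, the exponents in Table~\ref{tab:summary} are optimal up to constant factors. In both cases the certificates have enough structure for inclusion-exclusion to need only a few terms.

Two questions remain. Our lower bound for matchings lets several edges share an atom, and we have not proved it for independent edges. Also, Lemma~\ref{lem:matchexp} relies on the Gallai--Edmonds partition. We do not know whether a similar recursion exists for general degree constraints or for linear matroid parity.

\end{document}
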